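# SEPARABLE PENALTY FUNCTIONS, CHANCE CONSTRAINTS, AND EXPONENTIAL UTILITY IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A penalty for stochastic constraints is *separable* if it adds over independent groups of constraints. Ben-Tal and Teboulle obtained this property only for the exponential utility. We study it for bounded random data and for penalties that do not increase when a system is replaced by a linear consequence of it.

First, suppose that a separable penalty is positive at some strictly feasible constraint and is never understated by backward recursion over scenarios. Then it lies between the entropic penalty and minus the logarithm of the probability of feasibility. If it is also quasi-convex in the righthand side, it equals the entropic penalty at every strictly feasible system. No utility, multiplier or continuity is assumed.

Second, a separable penalty of Lagrangian form that is positive somewhere in the interior of its domain is generated there by a unique mixture of exponential certainty equivalents. If it is finite at all strictly feasible constraints, the mixture is risk averse and yields strong duality for convex righthand side programs under a Slater condition. We determine the utilities that these penalties reproduce on rarely present constraints.

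## KEY WORDS

Stochastic Programming, Penalty Functions, Chance Constraints, Certainty Equivalent, Relative Entropy, Duality

## 1. INTRODUCTION

In the stochastic program

$$\text{(SP)}\qquad \inf g_0(x)\quad\text{s.t.}\quad g(x,b)\le 0,$$

the decision $x$ is made before the random vector $b$ is observed. A penalty approach replaces (SP) by

$$\inf_x\ \{g_0(x)+P(g(x,b))\},$$

where $P$ assigns a cost to the law of the random vector $Z=g(x,b)$. Two basic choices are

$$\Gamma(Z)=-\log \Pr(Z\le 0),\qquad H(Z)=\sup_{y\ge0}\ \{-\log Ee^{-y^TZ}\}.$$

The first expresses the chance constraints of Charnes and Cooper [1959] in joint form. It is convex in the righthand side for log-concave laws (Prékopa [1973]), but not in general. The second is the entropic penalty of Ben-Tal [1985], which is always convex in the righthand side.

Ben-Tal and Teboulle [1985] placed $H$ in the family

$$P_u(Z)=\sup_{y\ge0}u^{-1}Eu(y^TZ),$$

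indexed by a utility $u$. They found two advantages of the exponential utility. Its certainty equivalent is additive in constants, which gives duality. Its penalty is also additive over independent constraints (their Theorem 3). Their new certainty equivalent

$$S_u(X)=\sup_\eta\{\eta+Eu(X-\eta)\}$$

extends the first advantage to general utilities. The second was not extended. Yet without it, the solution of a program can change when an unrelated program is written next to it.

This paper asks which penalties are separable in this sense, and gives two answers for bounded data.

The first answer assumes nothing about the form of $P$. The probability of feasibility obeys three rules: it respects implication, it multiplies over independent systems, and it can be computed by conditioning on scenarios. We impose these rules on $e^{-P}$, the last one only as an inequality. Every nontrivial solution then satisfies $H\le P\le\Gamma$ (Theorem 2). At strictly feasible systems, $H$ is the only one that is quasi-convex in the righthand side (Theorem 3). Thus the entropic penalty is the one way to keep the rules of chance constraints and gain convexity. The upper bound needed here holds under weaker hypotheses (Theorem 1).

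The second answer drops conditioning and convexity but keeps the Lagrangian form $\sup_y C(y^TZ)$, with an arbitrary monotone $C$. In the interior of its domain, a separable penalty of this form is either zero or generated by a mixture of exponential certainty equivalents (Theorem 4). If it is finite at strictly feasible constraints, the mixture is risk averse and gives a duality theorem (Theorem 5). Theorem 6 identifies the utilities so obtained. They include the logarithmic and power utilities.

Earlier characterizations concern certainty equivalents, in which the scale of the payoff is given. A penalty does not see the scale of a constraint, and is not additive in constants.

- Kupper and Schachermayer [2009] derive the exponential utility from time consistency of a risk measure. Lacker [2018] studies the associated chain rule and its one-sided forms. These are the closest relatives of Theorems 2 and 3.
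- Mu, Pomatto, Strack and Tamuz [2024], following Goovaerts et al. [2004], classify monotone certainty equivalents that add over independent sums. Whitmeyer [2026] treats vectors, and Sandomirskiy et al. [2026] obtain mixtures of logit rules from separability of choice probabilities. We use the theorem of Mu et al. in Section 5. For a $C$ that is concave and additive in constants, Theorem 4 follows from it by conjugation. Here neither property is assumed.
- Blier-Wong, Lauzier and Van Oosten [2026] axiomatize $S_u$, now called the optimized certainty equivalent.
- Nemirovski and Shapiro [2006] show that for one chance constraint the best convex generating function is piecewise linear. Theorem 1 shows what changes when independent systems must be treated consistently.

Our proofs borrow the tensor power method (as in Strassen [1988]), Maurey's sampling argument (Pisier [1981]) and proportional betting (Kelly [1956]).

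Section 2 gives the definitions. Sections 3 and 4 contain the first answer, and Sections 5 and 6 the second.

## 2. PRELIMINARIES ON PENALTY FUNCTIONS

All random variables are bounded and live on a nonatomic probability space. A *system* is a random vector $Z$ of any finite dimension, read as the constraints $Z\le0$. The letters $X,Y$ denote scalar systems, with essential bounds $\min X$, $\max X$ and sup-norm $\|X\|$. The vector of ones is $\mathbf 1$. We write $Z\oplus W$ for the system formed by stacking independent copies of $Z$ and $W$.

A system is *strictly feasible* if $\min y^TZ<0$ for every nonzero $y\ge0$. By the minimax theorem, this says that the convex hull of its support contains a point with all coordinates negative. The property persists under small shifts.

**Definition 1.** A *penalty* is a function $P$ of the law of a system, with values in $[0,\infty]$, such that $P(0)=0$ and

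$$P(W)\le P(Z)\quad\text{whenever } W\le AZ \text{ for some nonnegative matrix } A. \tag{1}$$

It is called

- *separable* if $P(Z\oplus W)=P(Z)+P(W)$;
- *convex* (*quasi-convex*) if $t\mapsto P(Z+t)$ is convex (quasi-convex) on $\mathbb R^m$, for every $m$-dimensional $Z$;
- *Lagrangian* if $P(Z)=\sup_{y\ge0}P(y^TZ)$;
- *nontrivial* if $P(Y)>0$ for some strictly feasible scalar $Y$.

By (1), a penalty vanishes when $Z\le0$ and is monotone in the stochastic order. It is unchanged when a constraint is repeated or multiplied by a positive number. If $C$ is any monotone function of a scalar law with $C(0)=0$, then $\sup_{y\geq 0}C(y^TZ)$ is a Lagrangian penalty. This covers $P_u$ and the penalty built from $S_u$.

Put $F=e^{-P}$. Let $\Omega$ be a finite set of scenarios, $Z:\Omega\to\mathbb R^m$, and $\nu\ne0$ a measure on $\Omega$ of mass $|\nu|$. Define

$$f_Z(\nu)=|\nu|\,F(Z\text{ under }\nu/|\nu|),\qquad f_Z(0)=0 .$$

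**Definition 2.** A penalty is *recursive* if the following holds. Whenever $\omega$ is a finitely valued random scenario with law $p$, $Z$ is a function of $\omega$, and $W$ is any system,

$$F(Z,W)\ \ge\ f_Z(\nu),\qquad\text{where }\ \nu(\omega)=p(\omega)\,F(W\mid\omega). \tag{2}$$

Here $F(W\mid\omega)$ is computed from the conditional law.

The righthand side of (2) eliminates $W$ by weighting each scenario with the feasibility of $W$ in that scenario. The inequality says that this never understates the penalty. For $P=\Gamma$ it is an equality, namely the law of total probability.

**Proposition 1.**

(a) $\Gamma$ and $H$ are nontrivial, separable, recursive penalties. $H$ is convex and Lagrangian.

(b) If $Z$ is strictly feasible, then $t\mapsto H(Z+t)$ is finite and continuous near $0$. If moreover $Z$ has finitely many values, with law $p$, then for each $\varepsilon>0$ there is a law $q$ on these values with

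$$E_qZ<0,\qquad D(q\|p):=\sum q\log(q/p)<H(Z)+\varepsilon .$$

(c) If $P$ is recursive, then $F$ is concave in the law of the system, and $P\le\Gamma$.

*Proof.* (a) Only (2) for $H$ needs comment. For $y,y'\ge0$,

$$Ee^{-y^TZ-y'^TW}\ \ge\ \sum_\omega p(\omega)\,e^{-y^TZ(\omega)}F(W\mid\omega)\ \ge\ f_Z(\nu).$$

(b) The concave function $-\log Ee^{-y^TZ}$ tends to $-\infty$ along every ray of the orthant, so it has a maximizer $y$. Hence $H(Z+t)$ is finite near $t=0$, and it is continuous there by convexity. For $q\propto pe^{-y^TZ}$ the optimality conditions read $E_qZ\le0$ and $y^TE_qZ=0$. Thus $D(q\|p)=H(Z)$. Now mix $q$ slightly with a law under which $EZ<0$.

(c) Taking $Z=0$ in (2) gives $F(W)\ge\sum p(\omega)F(W\mid\omega)$, which is concavity. Conditioning on the event $\{W\le0\}$ then gives $F(W)\ge\Pr(W\le0)$. □

## 3. AN UPPER BOUND FOR QUASI-CONVEX PENALTIES

For a separable penalty, (1) gives only $P(Z_1+\dots+Z_n)\le nP(Z)$ for independent copies $Z_i$. This is the wrong direction for bounding $P$ from above by Cramér's theorem. We therefore keep all $n$ copies as separate constraints and average over scenarios.

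**Theorem 1.** Let $P$ be a penalty such that

(i) $P$ is quasi-convex;

(ii) $P(Z\oplus W)\ge P(Z)+P(W)$;

(iii) $e^{-P}$ is concave in the law.

Then $P(Z)\le H(Z)$ for every strictly feasible $Z$. In particular, $P(Z)=0$ whenever $EZ<0$.

*Proof.* Suppose first that $Z$ takes values in a finite set $\Omega\subset\mathbb R^m$, with law $p$. Fix $\varepsilon>0$, take $q$ from Proposition 1(b), and put $d=H(Z)+\varepsilon$. Let $V$ be the identity map on $\Omega^n\subset\mathbb R^{nm}$. Under $p^{\otimes n}$ it is the system $Z\oplus\dots\oplus Z$. Put

$$A_n=\{v\in\Omega^n:\ q^{\otimes n}(v)\le e^{nd}\,p^{\otimes n}(v)\}.$$

Draw $v_1,\dots,v_n$ independently from $q^{\otimes n}$. Let $\hat q$ be their empirical law and $\bar v$ their average. Let $G$ be the event that every $v_j$ lies in $A_n$ and that $\bar v\le0$.

Since $D(q\|p)<d$ and $E_qZ<0$, Hoeffding's inequality gives $c>0$ such that each of these $n+nm$ conditions fails with probability at most $e^{-cn}$. Hence $\Pr(G)\to1$.

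Fix a sample in $G$, and write $F_{\hat q}$ for $F$ computed under $\hat q$. The system $V-v_j$ vanishes with $\hat q$-probability at least $1/n$. So (iii) gives $F_{\hat q}(V-v_j)\ge1/n$ for each $j$. By (i), $F_{\hat q}(V-\bar v)\ge1/n$. Since $V\le V-\bar v$,

$$F_{\hat q}(V)\ge 1/n . \tag{3}$$

Averaging over samples, we have the inequalities between measures

$$E[1_G\,\hat q]\ \le\ 1_{A_n}\,q^{\otimes n}\ \le\ e^{nd}\,p^{\otimes n}.$$

Thus $p^{\otimes n}$ is a finite mixture in which laws satisfying (3) have total weight at least $e^{-nd}\Pr(G)$. By (ii) and (iii),

$$F(Z)^n\ \ge\ F(Z\oplus\dots\oplus Z)\ \ge\ e^{-nd}\Pr(G)/n .$$

Take $n$-th roots, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $P(Z)\le H(Z)$.

For general $Z$, choose a finitely valued $Z'$ with $Z\le Z'\le Z+\delta\mathbf 1$. For small $\delta$ it is strictly feasible, so

$$P(Z)\le P(Z')\le H(Z')\le H(Z+\delta\mathbf 1).$$

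Let $\delta\to0$ and use Proposition 1(b). Finally, if $EZ<0$, then $Z$ is strictly feasible, and $H(Z)=0$ by Jensen's inequality. □

**Remark 1.** None of the three hypotheses can be omitted.

- $\Gamma$ satisfies (ii) and (iii), and can exceed $H$.
- The convex hull of $t\mapsto\Gamma(Z+t)$, evaluated at $t=0$, is a penalty satisfying (i) and (ii). If $X$ equals $-2$ or $1$ with equal probability, its value is $\frac13\log2$, while $H(X)=0$.
- $-\log\inf_{y\ge0}E(1-y^TZ)_+$ satisfies (i) and (iii). It exceeds $H(X)$ whenever $\min X<0<EX$, because $(1-x)_+<e^{-x}$ for $x\ne0$.

## 4. RECURSIVE PENALTIES AND THE CHANCE CONSTRAINT

Throughout this section $P$ is nontrivial, separable and recursive. Convexity is not assumed. The first lemma shows that $P$ detects every violation in the mean.

**Lemma 1.** For $0<\delta\le B$ there is $c>0$ such that $P(X)\ge c$ for every finitely valued $X$ with $\|X\|\le B$ and $EX\ge\delta$.

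*Proof.* Fix a strictly feasible $Y$ with $P(Y)>0$. After rescaling, $r=\Pr(Y\le-1)>0$.

Put $\lambda=\delta/(2B^2)$, so that $|\lambda X|\le\frac12$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $E\log(1+\lambda X)\ge\lambda\delta/2$. With independent copies $X_i$ of $X$, define

$$G_k=\prod_{i\le k}(1+\lambda X_i)-1,\qquad G_0=0 .$$

Then $G_{k+1}=G_k+W$, where, given $X_1,\dots,X_k$, the variable $W$ is a positive multiple of a copy of $X$. By (1) and (2),

$$F(G_{k+1})\ge F(G_k,W)\ge F(X)\,F(G_k).$$

Hence $P(G_n)\le nP(X)$.

We always have $G_n>-1$. By Hoeffding's inequality there is an $n$, depending only on $\delta$, $B$ and $Y$, with $\Pr(G_n\ge\|Y\|)\ge1-r$. Then $Y$ is stochastically smaller than $G_n$, so $P(X)\ge P(Y)/n$. □

Now fix a finite $\Omega$ and a function $X:\Omega\to\mathbb R$ with $\min X<0$, and write $f=f_X$. By Proposition 1(c), $f$ is concave and positively homogeneous on $\mathbb R_+^\Omega$, and positive in the interior. Let

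$$\mathcal M=\{h\in\mathbb R^\Omega:\ f(\nu)\le\langle h,\nu\rangle\ \text{ for all }\nu\ge0\}.$$

This set of linear majorants is closed and convex. It consists of nonnegative functions, contains $\mathbf 1$, and satisfies $\mathcal M+\mathbb R_+^\Omega\subset\mathcal M$.

**Lemma 2.** $\mathcal M$ is closed under pointwise multiplication.

*Proof.* Let $\mathcal M_0\subset\mathcal M$ be the set of gradients of $f$ at interior points of differentiability. Take two such points $\nu,\nu'$, with gradients $h,h'$.

For a measure $\rho$ on $\Omega\times\Omega$, let $f_2(\rho)$ be the function $f_Z(\rho)$ for $Z(\omega,\omega')=(X(\omega),X(\omega'))$. It is concave and positively homogeneous. So it has a linear majorant $\langle k,\cdot\rangle$ that touches it at the interior point $\nu\otimes\nu'$. Write $\rho_\omega=\rho(\omega,\cdot)$ for the rows of $\rho$. By (2),

$$\langle k,\rho\rangle\ \ge\ f_2(\rho)\ \ge\ f\big((f(\rho_\omega))_{\omega\in\Omega}\big). \tag{4}$$

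By separability and homogeneity, all three terms equal $f(\nu)f(\nu')$ at $\rho=\nu\otimes\nu'$.

At that point each row is a positive multiple of $\nu'$, and the outer argument is a positive multiple of $\nu$. The last term of (4) is therefore differentiable there, with gradient $h\otimes h'$. A linear function touching it from above has the same gradient, so $k=h\otimes h'$.

Now take $\rho$ on the diagonal of $\Omega\times\Omega$. The two constraints then coincide, so $f_2(\rho)=f(\rho)$. The first inequality in (4) gives $hh'\in\mathcal M$.

Since the product is bilinear, monotone and continuous, it remains to show that $\mathcal M$ is the closed convex hull of $\mathcal M_0+\mathbb R_+^\Omega$. Points of differentiability are dense and gradients are locally bounded. Hence

$$f(\nu)=\inf_{h\in\mathcal M_0}\langle h,\nu\rangle\quad\text{for }\nu>0.$$

If some $h_1\in\mathcal M$ lay outside the hull, separation would give $\nu\ge0$ with $\langle h_1,\nu\rangle<\inf_{\mathcal M_0}\langle h,\nu\rangle$. For small $\varepsilon>0$ we would then have

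$$\langle h_1,\nu+\varepsilon\mathbf 1\rangle<\inf_{\mathcal M_0}\langle h,\nu\rangle\le f(\nu+\varepsilon\mathbf 1),$$

contradicting $h_1\in\mathcal M$. □

**Theorem 2.** Every nontrivial, separable, recursive penalty satisfies

$$H(Z)\le P(Z)\le\Gamma(Z)\qquad\text{for all }Z .$$

Both bounds are themselves such penalties.

*Proof.* By Proposition 1 only the lower bound remains. Since $P(Z)\ge P(y^TZ)$, it suffices to prove

$$F(X)\le Ee^{-yX}\qquad\text{for scalar }X\text{ and }y\ge0. \tag{5}$$

Any $X$ can be approximated from below by finitely valued variables that take a negative value, in such a way that $Ee^{-yX}$ converges. So we may assume that $X$ is a function on a finite $\Omega$ with $\min X<0$. We may also assume $\max X>0$, since otherwise (5) is obvious.

The function

$$\phi(t)=\sup\{f(q):\ q\text{ a law on }\Omega,\ E_qX=t\}$$

is concave on $[\min X,\max X]$, and $\phi(\min X)=1$. Fix $0<\delta<\max X$. Lemma 1 gives $\phi(\delta)<1$. A supporting line of $\phi$ at $\delta$ therefore has a negative slope $-\lambda$, and

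$$h=1-\lambda(X-\delta)\ \in\ \mathcal M .$$

By Lemma 2, all powers of $h$ lie in $\mathcal M$. Since $\mathcal M$ is closed and convex, for every $s\ge0$ it contains

$$\sum_{k\ge0}e^{-s}\frac{s^k}{k!}\,h^k=e^{-s\lambda(X-\delta)} .$$

Taking $s=y/\lambda$ gives $F(X)\le Ee^{-y(X-\delta)}$. Let $\delta\to0$. □

**Theorem 3.** Let $P$ be a nontrivial, separable, recursive and quasi-convex penalty. Then $P(Z)=H(Z)$ for every strictly feasible $Z$. If also $P(Z)=\lim_{\delta\downarrow0}P(Z-\delta\mathbf 1)$ for all $Z$, then $P=H$ everywhere.

*Proof.* Theorem 2 gives $P\ge H$. By Proposition 1(c), Theorem 1 applies and gives the reverse inequality at strictly feasible systems.

For the last statement we may assume $H(Z)<\infty$. Then $\min y^TZ\le0$ for all $y\ge0$, so $Z-\delta\mathbf 1$ is strictly feasible. Hence $P(Z)=\lim H(Z-\delta\mathbf 1)\le H(Z)$. □

**Example 1.** Without quasi-convexity there are solutions besides $H$ and $\Gamma$. Let

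$$F(Z)=\inf\ E\prod_{j=1}^k(1-y_j^TZ)_+ ,$$

where the infimum is over all $k$ and all $y_j\ge0$. To verify (2), take out the positive number $1-y_j^TZ(\omega)$ from the $j$-th factor. Scenarios in which one of these numbers is nonpositive need no estimate. This also gives $F(Z\oplus W)\ge F(Z)F(W)$. The reverse inequality follows by multiplying two admissible products.

For one constraint, $F(X)=\inf_{y\geq 0}E(1-yX)_+$, the buffered probability of Mafusalov and Uryasev [2018]. The resulting penalty vanishes whenever $EZ\le0$ and improves on $H$. By Theorem 3 it cannot be quasi-convex. We do not classify the solutions that fail to be quasi-convex.

## 5. THE CASE OF LAGRANGIAN PENALTIES

We now drop recursion and convexity. For real $a\ne0$ let

$$C_a(X)=-\frac1a\log Ee^{-aX},$$

and put $C_0=E$, $C_\infty=\min$ and $C_{-\infty}=\max$. This is continuous in $a\in[-\infty,\infty]$ and 1-Lipschitz in $X$. For a finite measure $\nu$ on $[-\infty,\infty]$ put

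$$C_\nu(X)=\int C_a(X)\,d\nu(a),\qquad P_\nu(Z)=\sup_{y\ge0}C_\nu(y^TZ).$$

Since $C_\nu$ is monotone and adds over independent sums, $P_\nu$ is a separable Lagrangian penalty. For the converse we use the following result.

**Theorem** (Mu, Pomatto, Strack and Tamuz [2024], Theorem 1). Let $\Phi$ be a real function of the law of a bounded random variable. Suppose that it is monotone in the stochastic order, additive over independent sums, and satisfies $\Phi(c)=c$ for constants. Then $\Phi=C_\mu$ for exactly one probability measure $\mu$ on $[-\infty,\infty]$.

We also need a case of the sandwich theorem of Fuchssteiner [1974], and include its short proof.

**Lemma 3.** Let $M$ be a commutative semigroup with a preorder compatible with addition. Let $\pi:M\to\mathbb R$ be monotone and subadditive, and let $s\in M$ satisfy $\pi(ns)=n\pi(s)$ for all $n$. Then there is a monotone additive $\Phi:M\to[-\infty,\infty)$ with $\Phi\le\pi$ and $\Phi(s)=\pi(s)$.

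*Proof.* Consider the monotone subadditive functions $\Phi\le\pi$ with $\Phi(ns)=n\pi(s)$ for all $n$. By Zorn's lemma this class has a minimal element $\Phi$. The function $\lim_n\Phi(nx)/n$ belongs to the class and is at most $\Phi$. Hence $\Phi(nx)=n\Phi(x)$.

For $z$ with $\Phi(z)$ finite, the function

$$\Phi_z(x)=\inf_{n\ge1}\{\Phi(x+nz)-n\Phi(z)\}$$

is monotone, subadditive and at most $\Phi$. If it belongs to the class, it equals $\Phi$, and then $\Phi(x+z)=\Phi(x)+\Phi(z)$ for all $x$. It does belong when $z=s$. The resulting identity gives $\Phi_z(ks)=k\Phi(s)$ for every such $z$, so it always belongs. If $\Phi(z)=-\infty$, additivity follows from subadditivity. □

For the rest of this section $P$ is a separable Lagrangian penalty. Call $Z$ *interior* if $P(Z+\delta\mathbf 1)<\infty$ for some $\delta>0$. Interior scalars remain interior under positive scaling, lowering and independent sums. If $Z$ is interior, so is $y^TZ$ for nonzero $y\ge0$.

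For independent interior scalars,

$$\sup_{y\ge0}P\Big(\sum y_iX_i\Big)=\sum P(X_i). \tag{6}$$

Call such a family *$\varepsilon$-aligned* if $P(\sum X_i)\ge\sum P(X_i)-\varepsilon$. By subadditivity, every subfamily of an $\varepsilon$-aligned family is $\varepsilon$-aligned. If $0<\varepsilon<\min_iP(X_i)$, then (6) provides multipliers, necessarily all positive, for which $(y_iX_i)$ is $\varepsilon$-aligned.

Call $X$ *regular* if it is interior, $P(X)>0$, and $t\mapsto P(X+t)$ is continuous at $0$. This function is monotone, so it has only countably many discontinuities.

**Lemma 4.** For regular $X,Y$ there is $r(X,Y)\ge1$ with the following property. If the independent pair $(sX,tY)$ is $\varepsilon$-aligned, with $s,t>0$ and $2\varepsilon\le\min\{P(X),P(Y)\}$, then $1/r\le t/s\le r$.

*Proof.* Alignment gives

$$P\big(X+(t/s)\|Y\|\big)\ge P(X)+\tfrac12P(Y).$$

By continuity this bounds $t/s$ away from zero. Exchange $X$ and $Y$ for the other bound. □

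Let $\mathcal N$ be the set of finite measures $\nu$ with $C_\nu(X)\le P(X)$ for all interior $X$. It is weakly closed and contains $0$.

**Lemma 5.** For every interior $X$ we have $P(X)=\sup_{\nu\in\mathcal N}C_\nu(X)$. Consequently $t\mapsto P(X+t)$ is convex and continuous near $0$.

*Proof.* Let $X$ be regular, and let $X^{*n}$ denote a sum of $n$ independent copies. We first show that

$$P(X^{*n})=nP(X). \tag{7}$$

Take a small $\delta>0$ for which $Y=X-\delta$ is regular, and take $\theta>0$ with $\theta\|Y\|\le\delta$. For small $\varepsilon$, choose multipliers that $\varepsilon$-align $N$ independent copies of $Y$. By Lemma 4 we may normalize them to lie in $[1,r(Y,Y)]$.

If $N$ is large enough, independently of $\varepsilon$, then $n$ of the multipliers lie in an interval $[y,(1+\theta)y]$. For these $n$ indices,

$$\sum y_iY_i\le y\sum(Y_i+\delta).$$

Hence $P(X^{*n})\ge nP(X-\delta)-\varepsilon$. Let $\varepsilon\to0$ and then $\delta\to0$. Together with subadditivity, this proves (7).

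Apply Lemma 3 to the laws of interior scalars, under convolution and the stochastic order, with $\pi=P$ and $s=X$. Since $\Phi(X)=\Phi(X+\delta)+\Phi(-\delta)$ for small $\delta$, the value $\Phi(-\delta)$ is finite. Additivity and monotonicity then give $\Phi(-t)=-\lambda t$ for all $t>0$, with $\lambda\ge0$. By monotonicity, $\Phi$ is finite on all interior scalars.

Extend $\Phi$ to every bounded $Y$ by $\Phi(Y)=\Phi(Y-t)+\lambda t$, with $t>\|Y\|$. The extension is well defined, monotone and additive, and $\Phi(c)=\lambda c$ for constants. Moreover $\lambda>0$, because $\Phi(X)=P(X)>0$. The theorem of Mu et al., applied to $\Phi/\lambda$, gives $\Phi=C_\nu$ with $\nu\in\mathcal N$. So the asserted formula holds at regular $X$. It is obvious where $P(X)=0$.

Now let $X$ be any interior scalar. The function $t\mapsto\sup_{\nu\in\mathcal N}C_\nu(X+t)$ is convex and finite near $0$, hence continuous. It agrees with the monotone function $P(X+t)$ on a dense set, and so it agrees everywhere near $0$. □

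In particular, every interior $X$ with $P(X)>0$ is regular. The measure in Lemma 5 may depend on $X$. The next theorem shows that a single measure suffices.

**Theorem 4.** Let $P$ be a separable Lagrangian penalty that is positive at some interior scalar. Then there is exactly one probability measure $\mu$ on $[-\infty,\infty]$ such that

$$P(Z)=\sup_{y\ge0}\int C_a(y^TZ)\,d\mu(a)\qquad\text{for every interior }Z .$$

*Proof. Existence.* Fix a regular $X_0$ and $\delta_0>0$ such that $X_0+\delta_0$ is interior. The set

$$\mathcal N_0=\{\nu\in\mathcal N:\ |\nu|\le P(X_0+\delta_0)/\delta_0\}$$

is weakly compact. For regular $X$ and $\eta>0$, let

$$\mathcal N(X,\eta)=\Big\{\nu\in\mathcal N_0:\ \max_{1/r\le y\le r}C_\nu(yX)\ge P(X)-\eta\Big\},\qquad r=r(X_0,X).$$

This set is closed, because $C_\nu(yX)$ is jointly continuous in $(\nu,y)$ on $\mathcal N_0\times[1/r,r]$. We show that these sets have the finite intersection property.

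Take regular $X_1,\dots,X_k$, realized independently of each other and of $X_0$. Take $\varepsilon>0$ with $2\varepsilon\le\min_{0\le i\le k}P(X_i)$. Choose positive multipliers, with $y_0=1$, such that $(y_iX_i)_{0\le i\le k}$ is $\varepsilon$-aligned. Lemma 5, applied to their sum, gives $\nu\in\mathcal N$ with

$$\sum_i C_\nu(y_iX_i)\ \ge\ \sum_iP(X_i)-2\varepsilon .$$

Each term on the left is at most the corresponding term on the right. Hence $C_\nu(y_iX_i)\ge P(X_i)-2\varepsilon$ for every $i$.

For $i=0$ this gives $C_\nu(X_0)\ge0$, and so

$$\delta_0|\nu|\le C_\nu(X_0+\delta_0)\le P(X_0+\delta_0).$$

Thus $\nu\in\mathcal N_0$. By Lemma 4, $\nu\in\mathcal N(X_i,2\varepsilon)$ for every $i$. As $\varepsilon$ can be arbitrarily small, the finite intersection property follows.

By compactness, some $\nu$ lies in all the sets $\mathcal N(X,\eta)$. Then $P_\nu=P$ at every regular $X$. The same holds at interior $X$ with $P(X)=0$, since $0\le P_\nu\le P$ there. Both penalties are Lagrangian, so they agree at all interior systems.

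Finally, $\lambda=|\nu|$ is positive, and $\lambda C_a(X)=C_{a/\lambda}(\lambda X)$. So $P_\nu=P_\mu$, where $\mu$ is the image of $\nu/\lambda$ under $a\mapsto a/\lambda$.

*Uniqueness.* Let $\mu$ represent $P$. Choose a regular $X$ at which the convex function $t\mapsto P(X+t)$ is differentiable. For small $\delta>0$ we have $C_\mu(yX)\le P(X+\delta)-\delta y$. So $C_\mu(yX)$ attains its maximum over $y\ge0$, at a positive $y$.

Every maximizer is a subgradient of $P(X+t)$ at $t=0$. The maximizer is therefore unique and does not depend on $\mu$. Rescale $X$ so that it equals $1$.

If $Y$ is bounded and independent of $X^{*n}$, then $X^{*n}+Y$ is interior for large $n$, and

$$P(X^{*n}+Y)-nP(X)=\sup_{y\ge0}\big\{n[C_\mu(yX)-P(X)]+C_\mu(yY)\big\}.$$

The bracket is continuous, is negative except at $y=1$, and decreases at least linearly at infinity. Also $|C_\mu(yY)|\le y\|Y\|$. The righthand side therefore tends to $C_\mu(Y)$. Thus $P$ determines $C_\mu$, and hence $\mu$. □

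## 6. ADMISSIBLE UTILITIES AND DUALITY FOR STOCHASTIC RHS PROGRAMS

Theorem 4 allows risk seeking components $a<0$. A natural finiteness requirement excludes them. We apply the result to

$$\text{(SP-RHS)}\qquad\inf\{g_0(x):\ g(x)\ge b\},\qquad L_b(x,y)=g_0(x)+y^T(b-g(x)),$$

where $g_0$ is convex and the components of $g$ are concave, all finite on $\mathbb R^n$.

**Theorem 5.** Let $P$ be a nontrivial separable Lagrangian penalty that is finite at every strictly feasible scalar. Then $P=P_\mu$ at all strictly feasible systems, for a unique probability measure $\mu$, and $\mu$ is carried by $(0,\infty]$.

For every such $\mu$, the penalty $P_\mu$ is convex, is finite at strictly feasible systems, and vanishes whenever $EZ\le0$. If $b-g(\hat x)$ is strictly feasible for some $\hat x$, then

$$\inf_x\{g_0(x)+P_\mu(b-g(x))\}=\max_{y\ge0}\ C_\mu\big(\inf_xL_b(x,y)\big),$$

with the convention $C_\mu(-\infty)=-\infty$.

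*Proof.* Strictly feasible scalars are interior, so Theorem 4 gives $P=P_\mu$ there. The Lagrangian property extends this to strictly feasible systems. No other scalar is interior: otherwise $P(1)<\infty$, whereas $nP(Y)=P(Y\oplus\dots\oplus Y)\le P(1)$ for all $n$ and $Y$. So $\mu$ is unique.

By bounded convergence,

$$\lim_{y\to\infty}\frac{C_\mu(yX)}y=\mu\{a>0\}\min X+\mu\{0\}EX+\mu\{a<0\}\max X. \tag{8}$$

This must be nonpositive when $X$ equals $-\varepsilon$ or $1$ with equal probability. Letting $\varepsilon\to0$ gives $\mu\{a\le0\}=0$.

For $a>0$, the functional $C_a$ is concave and at most the expectation. Hence so is $C_\mu$, and $P_\mu(Z)=0$ when $EZ\le0$. Convexity holds because $P_\mu(Z+t)$ is a supremum of affine functions of $t$. For strictly feasible $Z$, (8) shows that the concave function $C_\mu(y^TZ)$ has compact upper level sets in $y\ge0$. In particular $P_\mu(Z)$ is finite.

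Now put

$$K(x,y)=C_\mu(L_b(x,y))=g_0(x)-y^Tg(x)+C_\mu(y^Tb).$$

It is convex in $x$, and continuous and concave in $y$. The function $K(\hat x,\cdot)$ has compact upper level sets. Under these conditions $\inf_x\sup_{y\ge0}K=\max_{y\ge0}\inf_xK$ (Moreau [1964]). Since $g_0(x)-y^Tg(x)$ is not random, $\inf_xK(x,y)=C_\mu(\inf_xL_b(x,y))$. □

It remains to relate $\mu$ to a utility. Let $U$ be the class of upper semicontinuous, concave, nondecreasing functions $u:\mathbb R\to[-\infty,\infty)$ that are finite near $0$ and satisfy $u(0)=0$, $u'(0)=1$ and $u(t)/t\to0$ as $t\to\infty$.

For a strictly feasible scalar $Y$, let $Y_\varepsilon$ equal $Y$ with probability $\varepsilon$ and $0$ otherwise. This is a constraint that is rarely present. The penalty of Ben-Tal and Teboulle satisfies

$$P_u(Y_\varepsilon)=u^{-1}(\varepsilon\,m_u(Y))=\varepsilon\,m_u(Y)+o(\varepsilon),\qquad m_u(Y)=\sup_{y\ge0}Eu(yY).$$

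Say that a penalty $P$ *has utility $u$* if $P(Y_\varepsilon)/\varepsilon\to m_u(Y)$ for every strictly feasible $Y$.

**Theorem 6.** Let $u\in U$. There is a separable Lagrangian penalty, finite at strictly feasible scalars and having utility $u$, if and only if

$$u(t)=\int\frac{1-e^{-at}}a\,d\mu(a)\qquad(t\in\mathbb R) \tag{9}$$

for a probability measure $\mu$ on $(0,\infty)$. The penalty then equals $P_\mu$ at all strictly feasible systems.

*Proof.* For a probability measure $\mu$ on $(0,\infty]$, let $v$ denote the righthand side of (9). At $a=\infty$ the integrand is read as $0$ for $t\ge0$ and as $-\infty$ for $t<0$. The function $v$ is concave, nondecreasing and upper semicontinuous.

The function $\varepsilon\mapsto C_a(yY_\varepsilon)$ is convex on $[0,1)$ and vanishes at $0$. By monotone convergence, $C_\mu(yY_\varepsilon)/\varepsilon$ decreases to $Ev(yY)$ as $\varepsilon\downarrow0$. These functions of $y$ are continuous and have compact upper level sets, so their maxima converge:

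$$P_\mu(Y_\varepsilon)/\varepsilon\to m_v(Y).$$

This proves sufficiency.

Conversely, let $P$ have utility $u$. It is nontrivial, since $m_u(Y)>0$ when $EY>0$. Theorem 5 gives $P=P_\mu$ at strictly feasible systems, and so $m_u=m_v$. If $v$ were $-\infty$ on all negative numbers, $m_v$ would vanish identically. Hence $v$ is finite near $0$, $\mu$ has no atom at $\infty$, and $v'(0)=1$.

Fix $\sigma=\pm1$ and $s>0$. Let $Y$ take the values $\sigma$ and $-\sigma s\gamma$, with probabilities in the ratio $\gamma:1$. As $\gamma\downarrow0$,

$$\Big(1+\frac1\gamma\Big)m_u(Y)=\sup_{y\ge0}\Big\{u(\sigma y)+\frac{u(-\sigma s\gamma y)}\gamma\Big\}\ \uparrow\ \sup_{y\ge0}\{u(\sigma y)-s\sigma y\}.$$

The same holds for $v$. Combining the two signs, $\sup_t\{u(t)-st\}=\sup_t\{v(t)-st\}$ for all $s>0$. Both functions are closed, concave and nondecreasing, so $u=v$. Finally, (9) determines $\mu$, because $u'$ is its Laplace transform. □

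**Remark 2.** For $u\in U$ finite on $\mathbb R$, Bernstein's theorem shows that (9) holds exactly when $u'$ is completely monotone. This is the class studied by Brockett and Golden [1987] and Caballé and Pomansky [1996]. Writing $u_a(t)=(1-e^{-at})/a$, we have

$$S_u(X)=\sup_\eta\int\{\eta+Eu_a(X-\eta)\}\,d\mu(a),\qquad C_\mu(X)=\int\sup_\eta\{\eta+Eu_a(X-\eta)\}\,d\mu(a).$$

So the new certainty equivalent of Ben-Tal and Teboulle becomes separable when each exponential component chooses its own present consumption $\eta$. Theorem 6 shows that no other repair with the stated properties exists.

**Example 2.** The utility $u(t)=\log(1+t)$ corresponds to $d\mu=e^{-a}\,da$. Its separable penalty is

$$P_\mu(Z)=\sup_{y\ge0}\Big\{-\int_0^\infty\log Ee^{-a\,y^TZ}\ \frac{e^{-a}}a\,da\Big\}.$$

The power utilities $u'(t)=(1+t/k)^{-k}$, $k>0$, correspond to gamma distributions. All these penalties are convex and separable, and they satisfy the duality relation of Theorem 5. By Theorem 3 and the uniqueness in Theorem 5, none of them is recursive.

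## REFERENCES

1. Ben-Tal, A., "The Entropic Penalty Approach to Stochastic Programming", *Math. Oper. Res.*, Vol. 10 (1985), pp. 263-279.

2. Ben-Tal, A. and Teboulle, M., "Expected Utility, Penalty Functions, and Duality in Stochastic Nonlinear Programming", Research Report 506, Center for Cybernetic Studies, Austin, 1985. Also in *Management Sci.*, Vol. 32 (1986), pp. 1445-1466.

3. Blier-Wong, C., Lauzier, J.-G. and Van Oosten, Z., "An Axiomatic Foundation for Optimized Certainty Equivalents", arXiv:2611.22119, 2026.

4. Brockett, P.L. and Golden, L.L., "A Class of Utility Functions Containing All the Common Utility Functions", *Management Sci.*, Vol. 33 (1987), pp. 955-964.

5. Caballé, J. and Pomansky, A., "Mixed Risk Aversion", *J. Econ. Theory*, Vol. 71 (1996), pp. 485-513.

6. Charnes, A. and Cooper, W.W., "Chance-Constrained Programming", *Management Sci.*, Vol. 6 (1959), pp. 73-79.

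7. Fuchssteiner, B., "Sandwich Theorems and Lattice Semigroups", *J. Funct. Anal.*, Vol. 16 (1974), pp. 1-14.

8. Goovaerts, M.J., Kaas, R., Laeven, R.J.A. and Tang, Q., "A Comonotonic Image of Independence for Additive Risk Measures", *Insurance Math. Econom.*, Vol. 35 (2004), pp. 581-594.

9. Kelly, J.L., "A New Interpretation of Information Rate", *Bell System Tech. J.*, Vol. 35 (1956), pp. 917-926.

10. Kupper, M. and Schachermayer, W., "Representation Results for Law Invariant Time Consistent Functions", *Math. Financ. Econ.*, Vol. 2 (2009), pp. 189-210.

11. Lacker, D., "Law Invariant Risk Measures and Information Divergences", *Dependence Modeling*, Vol. 6 (2018), pp. 228-258.

12. Mafusalov, A. and Uryasev, S., "Buffered Probability of Exceedance: Mathematical Properties and Optimization", *SIAM J. Optim.*, Vol. 28 (2018), pp. 1077-1103.

13. Moreau, J.-J., "Théorèmes 'inf-sup'", *C. R. Acad. Sci. Paris*, Vol. 258 (1964), pp. 2720-2722.

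14. Mu, X., Pomatto, L., Strack, P. and Tamuz, O., "Monotone Additive Statistics", *Econometrica*, Vol. 92 (2024), pp. 995-1031.

15. Nemirovski, A. and Shapiro, A., "Convex Approximations of Chance Constrained Programs", *SIAM J. Optim.*, Vol. 17 (2006), pp. 969-996.

16. Pisier, G., "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

17. Prékopa, A., "On Logarithmic Concave Measures and Functions", *Acta Sci. Math. (Szeged)*, Vol. 34 (1973), pp. 335-343.

18. Sandomirskiy, F., Sung, P.H., Tamuz, O. and Wincelberg, B., "A Separability Foundation for Random Coefficients Logit", arXiv:2312.04827, version of 2026.

19. Strassen, V., "The Asymptotic Spectrum of Tensors", *J. Reine Angew. Math.*, Vol. 384 (1988), pp. 102-152.

20. Whitmeyer, M., "Multidimensional Risk Made Easy", arXiv:2607.01229, 2026.
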